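# Binary Symmetric Broadcast Channels Using Encoders of Bounded Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how nonlinear an encoder must be to reach Cover's limit in a binary symmetric broadcast channel with flip probabilities $0<p_1<p_2<1/2$. Nonlinearity is measured by the degree $d$ of the codeword bits as polynomials in the message bits. We prove that the point of Cover's limit with cloud radius $\delta$ is achievable at degree $d$ if and only if $\delta$ lies in the closure of the set of relative weights of Reed–Muller codewords of order $d$. Quadratic encoders therefore reach exactly the radii $0,\frac14,\frac38,\frac7{16},\dots$ and $\frac12$, and no bounded degree reaches $\frac13$. Degree $\Theta(\log(1/\epsilon))$ is necessary and sufficient for coming within $\epsilon$ of the whole limit. As $p_2\to1/2$ with $p_1$ fixed, we determine the entire rescaled rate region for every degree. The achievability criterion extends to maximal extreme points of the capacity region of any discrete binary-input degraded channel, when only the degree in the stronger receiver's message is restricted.

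## 1. Introduction

Most error-correcting codes in use are linear, and in a single binary symmetric channel this costs nothing in rate. When one sender serves several receivers, however, the algebraic form of the encoder can matter.

The basic example is the broadcast channel with two binary symmetric branches. Cover [2] showed that timesharing between the receivers can be outperformed by arranging codewords in *clouds*. The weaker receiver identifies the cloud, while the stronger one also identifies the codeword within it. Nakamura, Morelos-Zaragoza, Saad and Kabashima [1] analyzed linearly combined low-density parity-check (LDPC) codes by the replica method and found that they do not pass the timesharing limit. They attributed this to the shape of linear clouds, which do not resemble the uniformly biased vectors in Cover's proof. Later constructions, based on nonlinear turbo codes [6], multilevel LDPC codes [7] and polar codes [8], implement superposition coding in practice. They do not tell us how much nonlinearity is unavoidable.

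Our aim is to answer this question in terms of algebraic degree. Cover's limit is a curve parametrized by the relative radius $\delta$ of the clouds. For $0<p_1<p_2<1/2$ we show that encoders of degree $d$ reach it exactly at those radii that are Reed–Muller weights of order $d$, or limits of such weights. We bound the loss at all other radii, with constants independent of $d$. When the second receiver becomes very weak, the polygon spanned by the reachable points is asymptotically the whole rate region.

The closest converse known to us in coding theory is that of Erez, Ordentlich and Shamai [10], who bound from below the information that a linear code conveys through a binary symmetric channel. Their induction uses the fact that an affine code remains affine when one of its bits is fixed, which has no counterpart at higher degree. For polynomials, Lovett [11] proved that the Reed–Muller weights of fixed order avoid a neighbourhood of every non-dyadic number. Khodabandeh and Shinkar [12] used such gaps to show that polynomial maps of bounded degree cannot approximately sample independent bits of mean $1/3$. Zhong [13] made the overlap exponentially small and separated adjacent degrees. The idea that gaps in the weights obstruct sampling belongs to these works. They compare a polynomial map with a prescribed target distribution. A broadcast code has no prescribed target, so we need a bound on mutual information that is valid for clouds of every shape.

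Section 2 describes the channel, and section 3 introduces the codes. Section 4 develops the information bound, from which the results are derived in section 5. Section 6 concludes.

## 2. Broadcast channel

Two independent uniform messages $W_1\in\mathbb F_2^{k_1}$ and $W_2\in\mathbb F_2^{k_2}$ are encoded into a word $X\in\mathbb F_2^N$, which we also write as spins $s_i=(-1)^{X_i}$. Receiver $j$ observes the output $Y_j$ of a memoryless channel with finite output alphabet and estimates $W_j$. Information is measured in nats.

A nonnegative pair $(R_1,R_2)$ is *achievable* if there are codes, one for each $N$, with vanishing average error probabilities and $\liminf k_j\ln2/N\ge R_j$. For such codes Fano's inequality gives

$$R_1\le J_1+o(1),\qquad R_2\le J_2+o(1),\tag{1}$$

where $J_1=I(W_1;Y_1|W_2)/N$ and $J_2=I(W_2;Y_2)/N$.

We assume that the channel is degraded. Since only the two marginal channels affect achievability, we may generate $Y_2$ from $Y_1$ by a further memoryless channel.

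Let $\iota_j(x)$ be the mutual information across one use of channel $j$ when the input spin has mean $x$. This function is continuous and concave on $[-1,1]$. For a random variable $x$ in this interval, define $r(x)=(r_1(x),r_2(x))$ by

$$r_1(x)=\mathbb E\,\iota_1(x),\qquad r_2(x)=\iota_2(\mathbb Ex)-\mathbb E\,\iota_2(x).\tag{2}$$

The capacity region is compact and convex, and consists of the nonnegative pairs dominated by some $r(x)$ [3, 4].

For binary symmetric channels we assume $0<p_1<p_2<1/2$ unless stated otherwise. Put $\theta_j=1-2p_j$, let $h$ be the binary entropy, and define

$$c_j(q)=\ln2-h\!\left(\frac{1-\theta_j\sqrt q}{2}\right)=\sum_{n\ge1}\frac{\theta_j^{2n}q^n}{2n(2n-1)},\qquad 0\le q\le1.\tag{3}$$

These functions are smooth on $[0,1]$, with $c_j'\ge\theta_j^2/2$ and $c_j''\ge\theta_j^4/6$. The single-channel capacities are $C_j=c_j(1)$, and $\iota_j(x)=C_j-c_j(x^2)$. Cover's limit [2, 5] is the curve

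$$P(q)=\big(C_1-c_1(q),\;c_2(q)\big)=\big(h(\delta*p_1)-h(p_1),\;\ln2-h(\delta*p_2)\big),\tag{4}$$

where $q=(1-2\delta)^2$, $0\le\delta\le1/2$ and $\delta*p=\delta(1-p)+(1-\delta)p$. In Cover's construction, $q$ is the overlap between two codewords of the same cloud. The timesharing limit is the chord from $P(0)$ to $P(1)$.

## 3. Polynomially combined codes

An encoder has *degree $d$* if each $X_i$ is a polynomial over $\mathbb F_2$ of total degree at most $d$ in the bits of $(W_1,W_2)$. We take $d\ge1$. The codes of [1] have degree one.

Let $\mathcal R_d$ be the set of pairs achievable at degree $d$. Let $\mathcal R_d^+\supseteq\mathcal R_d$ be the set obtained when we require only that, for each fixed $W_2$, the encoder have degree $d$ in $W_1$. Both sets are closed by a diagonal argument, and convex by concatenation. The decoders are unrestricted.

Let $\mathcal B_d$ be the closure of the set of numbers

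$$2^{-n}\sum_{a\in\mathbb F_2^n}(-1)^{f(a)},\qquad n\ge0,\quad \deg f\le d,$$

and put

$$\mathcal S_d=\{\delta\in[0,\tfrac12]:1-2\delta\in\mathcal B_d\},\qquad \mathcal Q_d=\{b^2:b\in\mathcal B_d\}.$$

Thus $\mathcal S_d$ is the closure of the set of relative weights, up to $1/2$, in the Reed–Muller codes of order $d$ and all lengths. We use three known facts.

* The set $\mathcal S_d$ contains all multiples of $2^{-d}$ in $[0,1/2]$, since every function of $d$ bits has degree at most $d$. It contains no point of $(0,2^{-d})$, by the minimum distance of these codes [14].
* We have $\mathcal S_1=\{0,\frac12\}$ and, by Dickson's theorem, $\mathcal S_2=\{\frac12-2^{-n}:n\ge1\}\cup\{\frac12\}$ [14].
* Every point of $\mathcal S_d$ is a dyadic rational [11, Theorem 1].

The construction we need is standard. It combines Cover's clouds with Gallager's device of passing a linear code through a fixed map [9].

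**Lemma 1.** *Let $g:\mathbb F_2^n\to\mathbb F_2^L$ have degree at most $d$, and let $V$ be its value at a uniform input. Let $\xi_j$ consist of $L$ independent bits of mean $p_j$, independent of $V$. For binary symmetric channels,*

$$\Big(\tfrac1L I(V;V+\xi_1),\ \ \ln2-\tfrac1LH(V+\xi_2)\Big)\in\mathcal R_d.$$

*Proof.* We may assume that $L$ divides $N$. Choose matrices $G_1,G_2$ and vectors $a_1,a_2$ independently and uniformly, and send

$$X=(G_2W_2+a_2)+g(G_1W_1+a_1),\tag{5}$$

where $g$ acts separately on $N/L$ blocks. This encoder has degree $d$.

The cloud centres $G_2w_2+a_2$ are uniform and pairwise independent. The displacements $g(G_1w_1+a_1)$ are pairwise independent and independent of the centres, and each consists of independent copies of $V$. The random coding argument with typical-set decoding uses only pairwise independence. Hence receiver $j$ can decode $W_2$, treating the displacement as noise, when $R_2<\ln2-H(V+\xi_j)/L$. The condition for $j=2$ is the stronger one. Receiver 1 then subtracts the centre and decodes $W_1$ when $R_1<I(V;V+\xi_1)/L$. ∎

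Taking $L=1$ and passing to limits gives $P(q)\in\mathcal R_d$ for all $q\in\mathcal Q_d$. Let $\mathcal P_d$ be the set of nonnegative pairs dominated by convex combinations of these points. We call this compact set the *Reed–Muller polygon*, although it has infinitely many vertices for $d\ge2$. Then

$$\mathcal P_d\subseteq\mathcal R_d\subseteq\mathcal R_d^+.\tag{6}$$

For a converse, it is not enough to observe that $\mathbb E[s_i|W_2]\in\mathcal B_d$. One extra bit of $W_1$ that complements the whole word makes all these means zero without changing the limiting rates. More generally, a cloud may be a union of $e^{o(N)}$ smaller clouds, whose bias appears only after conditioning. Conditioning can also produce new biases: two uniform bits conditioned on having product zero each have mean $1/3$. We must show that a code cannot profit from this effect.

## 4. Analysis

For discrete side information $U$, define the local magnetizations $m_i=\mathbb E[s_i|U,W_2]$. Let $m(U)$ denote $m_i$ at an independent, uniformly chosen site $i$.

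### 4.1 Macroscopic analysis – rates and magnetizations

We first write Gallager's converse [4] with the sites in random order. Let $\pi$ be an independent uniform permutation of the sites. For $1\le l\le N$ put

$$U_l=(\pi,Y_{1,\pi(1)},\dots,Y_{1,\pi(l-1)}),\qquad x_l=\mathbb E[s_{\pi(l)}|U_l,W_2].$$

**Lemma 2.** *For every encoder,*

$$J_1=\frac1N\sum_l r_1(x_l),\qquad J_2\le\frac1N\sum_l r_2(x_l).\tag{7}$$

*Moreover, $I(W_1;U_l|W_2)\le l-1$, and the laws of $m(U_l)$ and $x_l$ differ by at most $(l-1)/N$ in total variation.*

*Proof.* The chain rule and memorylessness give

$$NJ_1=\sum_l I(s_{\pi(l)};Y_{1,\pi(l)}|U_l,W_2)=\sum_l\mathbb E\,\iota_1(x_l).$$

The $l$th term in the chain rule for $NJ_2$ satisfies, by degradedness,

$$I(W_2;Y_{2,\pi(l)}\,|\,\pi,Y_{2,\pi(1)},\dots,Y_{2,\pi(l-1)})\le I(W_2,U_l;Y_{2,\pi(l)})=r_2(x_l).$$

Each of the $l-1$ outputs in $U_l$ carries at most $\ln2<1$ nats. Finally, a uniform site lies outside $\{\pi(1),\dots,\pi(l-1)\}$ with probability $1-(l-1)/N$. Conditionally on this event, its magnetization has the law of $x_l$. ∎

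### 4.2 Microscopic analysis – replicas on an affine cube

Independent replicas drawn from the posterior of $W_1$ make no use of the degree of the encoder. We instead place the replicas at the vertices of an affine cube, on which every codeword bit is still a polynomial of degree at most $d$. The following lemma is an entropy version of the usual Cauchy–Schwarz count of cubes [15]. Conditionally independent copies are used in the same way in [16].

**Lemma 3.** *Let $W$ be uniform on $\mathbb F_2^k$ and jointly distributed with a discrete variable $Z$. For every $n\ge0$ there are random vectors $w,v_1,\dots,v_n$, jointly distributed with $Z$, such that the replicas*

$$W^a=w+a_1v_1+\dots+a_nv_n,\qquad a\in\mathbb F_2^n,$$

*have the following properties.*

1. *Each $(W^a,Z)$ has the law of $(W,Z)$.*
2. *For $a\ne b$, $\;H(W^a,W^b|Z)\ge2k\ln2-2^nI(W;Z)$.*

*Proof.* Write $v=(v_1,\dots,v_n)$. We construct the vectors inductively so that property 1 holds and

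$$H(w,v|Z)\ge(n+1)k\ln2-2^nI(W;Z).\tag{8}$$

For $n=0$ take $w=W$. Given the construction for $n$, let $w'$ be a conditionally independent copy of $w$ given $(v,Z)$, and set $v_{n+1}=w+w'$. The two faces of the new cube are described by $(w,v)$ and $(w',v)$, so property 1 persists. Also,

$$H(w,v,v_{n+1}|Z)=H(w,w',v|Z)=2H(w,v|Z)-H(v|Z).$$

Since $H(v|Z)\le nk\ln2$, this gives (8) for $n+1$.

For $a\ne b$, the linear map $(w,v)\mapsto(W^a,W^b)$ is surjective, with fibres of size $2^{(n-1)k}$. Property 2 therefore follows from (8). ∎

We can now prove the information bound. Let $\omega$ be a concave nondecreasing modulus of continuity for $\iota_1$. In the binary symmetric case we take $\omega(u)=u\,\theta_1\tanh^{-1}\theta_1$.

**Proposition 4.** *Suppose that the encoder has degree $d$ in $W_1$ for each fixed $W_2$, and that $I(W_1;U|W_2)\le\eta N$ with $0<\eta\le1$. Put $\tau=\eta^{1/7}$. There is a random variable $B$ with values in $\mathcal B_d$ such that*

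$$\mathbb E\,\psi(m(U))\le\mathbb E\,\psi(B)\quad\text{for every continuous convex }\psi,\tag{9}$$

$$J_1\le\mathbb E\,\iota_1(B)+\tau+\omega(2\tau).\tag{10}$$

*Proof.* Put $t=\lceil\tau N\rceil$, and choose $M=2^n$ with $\tau^{-2}\le M<2\tau^{-2}$. Apply Lemma 3 with $W=W_1$ and $Z=(U,W_2)$. The messages are independent, so $I(W;Z)\le\eta N$. Property 2 gives

$$I(W^a;W^b|W_2)\le2k_1\ln2-H(W^a,W^b|Z)\le M\eta N\qquad(a\ne b).\tag{11}$$

For a function $f$ of the two messages, write $f^a=f(W^a,W_2)$.

*Step 1: the replica average.* Define

$$B_i=\frac1M\sum_a s_i^a.$$

The function $a\mapsto X_i(W^a,W_2)$ has degree at most $d$, so $B_i\in\mathcal B_d$. Property 1 gives $\mathbb E[B_i|Z]=m_i$. Let $B$ be $B_i$ at an independent uniform site. Then (9) is Jensen's inequality.

*Step 2: pinning.* We reveal a few spins, following the technique of [17, 18]. Independently of everything else, choose a size uniformly from $\{0,\dots,t-1\}$, and then a uniform set $A$ of sites of that size. Put

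$$T=(A,s_A),\qquad \mu_i=\mathbb E[s_i|T,W_2],\qquad \nu_i=\mathbb E[\mu_i|W_1,W_2],\qquad \bar\nu_i=\frac1M\sum_a\nu_i^a.$$

As the channel is memoryless,

$$NJ_1\le I(W_1;T|W_2)+I(W_1;Y_1|T,W_2)\le(t-1)\ln2+\sum_i\mathbb E\,\iota_1(\mu_i).$$

Concavity and property 1 give $\mathbb E\,\iota_1(\mu_i)\le\mathbb E\,\iota_1(\nu_i)\le\mathbb E\,\iota_1(\bar\nu_i)$. Hence

$$J_1\le\tau+\frac1N\sum_i\mathbb E\,\iota_1(\bar\nu_i).\tag{12}$$

*Step 3: comparison of the two averages.* Put $e_i=s_i-\nu_i$, a function of the two messages. Then

$$B_i-\bar\nu_i=\frac1M\sum_ae_i^a,\qquad \mathbb Ee_i^2\le\mathbb E(s_i-\mu_i)^2\le1.\tag{13}$$

Fix $a\ne b$. By property 1 we may identify $W^a$ with $W_1$, keeping $A$ independent of all the replicas and of $W_2$.

Given $W_2$, expand by the chain rule the information about $W^b$ contained in the first $t$ spins of a random ordering. The total is at most $M\eta N$ by (11). For $0\le u<t$, the $(u+1)$th term is the average of $I(s_i;W^b|s_{A_0},W_2)$ over sets $A_0$ of size $u$ and sites $i\notin A_0$. Including the sites $i\in A_0$, which contribute zero, can only lower this average. Therefore

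$$\frac1N\sum_iI(s_i;W^b|T,W_2)\le\frac{M\eta N}{t}\le2\tau^4.$$

Let $\mu_i'=\mathbb E[s_i|T,W_2,W^b]$. Pinsker's inequality yields

$$\frac1N\sum_i\mathbb E(\mu_i'-\mu_i)^2\le4\tau^4.\tag{14}$$

Averaging over $A$ shows that $\mathbb E[e_i^ae_i^b]=\mathbb E[(s_i-\mu_i)e_i^b]$. Since $e_i^b$ is a function of $(W^b,W_2)$, this equals $\mathbb E[(\mu_i'-\mu_i)e_i^b]$. By (13), (14) and the Cauchy–Schwarz inequality,

$$\frac1N\sum_i\mathbb E[e_i^ae_i^b]\le2\tau^2.$$

We now square the first identity in (13) and separate the diagonal terms, obtaining

$$\frac1N\sum_i\mathbb E(B_i-\bar\nu_i)^2\le\frac1M+2\tau^2\le3\tau^2.$$

The mean of $|B_i-\bar\nu_i|$ is thus at most $2\tau$. By concavity of $\omega$, replacing $\bar\nu_i$ with $B_i$ in (12) costs at most $\omega(2\tau)$. This proves (10). ∎

The degree was used only to show that $B_i\in\mathcal B_d$. This is why the error terms depend on neither $d$ nor $N$.

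## 5. Results

We first determine where Cover's limit can be reached. For $q\in[0,1]$, let $q_-\le q\le q_+$ be the nearest points of $\mathcal Q_d$ on either side, and put

$$D_d(q)=(q-q_-)(q_+-q).$$

This vanishes exactly when $q\in\mathcal Q_d$. The *loss* $\Gamma_d(q)$ is the least $\epsilon\ge0$ for which some point of $\mathcal R_d$ dominates $P(q)-(\epsilon,\epsilon)$. Define $\Gamma_d^+(q)$ in the same way from $\mathcal R_d^+$.

**Theorem 5.** *For binary symmetric channels with $0<p_1<p_2<1/2$, there are constants $\kappa,K>0$, depending only on $p_1$ and $p_2$, such that for all $d\ge1$ and $q\in[0,1]$,*

$$\kappa\,D_d(q)^9\le\Gamma_d^+(q)\le\Gamma_d(q)\le K\,D_d(q).\tag{15}$$

*In particular, the point of Cover's limit with cloud radius $\delta$ is achievable at degree $d$ if and only if $\delta\in\mathcal S_d$.*

*Proof.* For the upper bound, timeshare between $P(q_-)$ and $P(q_+)$ with weights that give mean overlap $q$. By convexity of $c_2$, the second rate is at least $c_2(q)$. By the error formula for linear interpolation, the first rate falls short by at most $\frac12D_d(q)\max c_1''$.

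For the lower bound, all implied constants will depend only on $p_1$ and $p_2$. We begin with the curvature of Cover's limit. Let $\rho=c_2'/c_1'\le1$, $\gamma=\theta_2^2/\theta_1^2<1$ and $\alpha_n=\theta_1^{2n}/(4n-2)$. The series (3) gives

$$-(c_1')^2\rho'(u)=\sum_{n<n'}\alpha_n\alpha_{n'}(n'-n)(\gamma^n-\gamma^{n'})u^{n+n'-3}\ge\alpha_1\alpha_2\gamma(1-\gamma).$$

Thus $\rho'$ is bounded above by a negative constant on $[0,1]$. The function

$$\Psi(u)=\rho(q)[c_1(u)-c_1(q)]-[c_2(u)-c_2(q)]$$

vanishes at $q$ and has derivative $c_1'(u)[\rho(q)-\rho(u)]$. Consequently

$$\Psi(u)\ge\kappa_0(u-q)^2,\tag{16}$$

with $\kappa_0>0$ independent of $q$.

Take any $\epsilon$ with $\Gamma_d^+(q)<\epsilon<1$. By (1), there is a code of degree $d$ in $W_1$ with

$$J_1\ge C_1-c_1(q)-\epsilon,\qquad J_2\ge c_2(q)-\epsilon.\tag{17}$$

Since $r_1(x)=C_1-\mathbb Ec_1(x^2)$ and $r_2(x)\le\mathbb Ec_2(x^2)$, equations (7), (16) and (17) imply

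$$\frac1N\sum_l\mathbb E(x_l^2-q)^2\le\frac{2\epsilon}{\kappa_0}.$$

Set $\eta=\epsilon^{7/9}$ and $\tau=\eta^{1/7}=\epsilon^{1/9}$. Some $l\le\lceil\eta N\rceil$ satisfies

$$\mathbb E(x_l^2-q)^2\le\frac{2\epsilon}{\kappa_0\eta}=O(\tau^2).$$

For this $l$, Lemma 2 gives $I(W_1;U_l|W_2)\le\eta N$ and $\mathbb E\,m(U_l)^2\ge q-O(\tau)$. Apply Proposition 4 to $U_l$, with $\psi(x)=x^2$ in (9). Together with (17), it gives a random variable $B\in\mathcal B_d$ with

$$\mathbb E(B^2-q)\ge-O(\tau),\qquad \mathbb Ec_1(B^2)\le c_1(q)+O(\tau).$$

The second inequality and the lower bound on $c_1''$ imply

$$c_1'(q)\,\mathbb E(B^2-q)+\frac{\theta_1^4}{12}\,\mathbb E(B^2-q)^2\le O(\tau).$$

As $c_1'$ lies between two positive constants, both $|\mathbb E(B^2-q)|$ and $\mathbb E(B^2-q)^2$ are $O(\tau)$.

Finally, $B^2$ never lies strictly between $q_-$ and $q_+$. Hence

$$0\le\mathbb E\,(B^2-q_-)(B^2-q_+)\le\mathbb E(B^2-q)^2+|\mathbb E(B^2-q)|-D_d(q).$$

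Thus $D_d(q)=O(\epsilon^{1/9})$, and we let $\epsilon$ decrease to $\Gamma_d^+(q)$. ∎

**Corollary 6.** *Fix $0<p_1<p_2<1/2$.*

1. *Linear encoders reach only the two endpoints of Cover's limit. Quadratic encoders reach exactly the points with $\delta=\frac12-2^{-n}$, $n\ge1$, or $\delta=\frac12$.*
2. *A point of Cover's limit is achievable at some bounded degree if and only if its cloud radius is a dyadic rational.*
3. *There are constants $\kappa',K'>0$ such that $\kappa'2^{-18d}\le\sup_q\Gamma_d(q)\le K'4^{-d}$ for all $d$. The least degree that comes within $\epsilon$ of every point of Cover's limit is therefore $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* The first two statements follow from the facts listed in section 3. Since $\mathcal S_d$ contains the multiples of $2^{-d}$, every gap of $\mathcal Q_d$ has length at most $4\cdot2^{-d}$, so $D_d\le4\cdot4^{-d}$. The interval $((1-2^{1-d})^2,1)$ is a gap of length at least $2^{1-d}$, and $D_d\ge4^{-d}$ at its midpoint. Now apply (15). ∎

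We turn to the whole rate region. When the second receiver is weak, its entire observation carries little information and can itself serve as $U$.

**Theorem 7.** *For binary symmetric channels with $0<p_1<p_2<1/2$, put*

$$\zeta=(1+2\theta_1\tanh^{-1}\theta_1)\,C_2^{1/7}.$$

*For every $d$ and every $(R_1,R_2)\in\mathcal R_d^+$,*

$$\big(\max\{R_1-\zeta,0\},\ R_2\big)\in\mathcal P_d.\tag{18}$$

*Consequently, as $p_2\to1/2$ with $p_1$ fixed, both $\mathcal R_d$ and $\mathcal R_d^+$ converge in the coordinates $(R_1,R_2/C_2)$ to the set of nonnegative pairs dominated by convex combinations of*

$$\big(h(\delta*p_1)-h(p_1),\ (1-2\delta)^2\big),\qquad\delta\in\mathcal S_d.\tag{19}$$

*The convergence is in Hausdorff distance and is uniform in $d$.*

*Proof.* Apply Proposition 4 with $U=Y_2$ and $\eta=C_2$. Let

$$y_i=\mathbb E[s_i|W_2,Y_{2,1},\dots,Y_{2,i-1}],$$

which is a conditional expectation of $m_i$. The function $x\mapsto c_2(x^2)$ is convex. The chain rule, Jensen's inequality and (9) therefore give

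$$J_2\le\ln2-\frac1NH(Y_2|W_2)=\frac1N\sum_i\mathbb Ec_2(y_i^2)\le\mathbb Ec_2(B^2).$$

By (10), $J_1\le C_1-\mathbb Ec_1(B^2)+\zeta$. Thus $(J_1-\zeta,J_2)$ is dominated by $\mathbb EP(B^2)\in\mathcal P_d$. Equation (1) and compactness of $\mathcal P_d$ prove (18).

The error in (18) affects only $R_1$, so it is unchanged by rescaling $R_2$. As $p_2\to1/2$ we have $\zeta\to0$, and $c_2(q)/C_2\to q$ uniformly by (3). Together with (6), this proves the convergence. ∎

The limiting curve in (19) is strictly concave, so the gain over timesharing survives the rescaling. For example, let $p_2\to1/2$ and then $p_1\to0$. The largest value of $R_1/C_1+R_2/C_2$ tends to $\max_{\delta\in\mathcal S_d}[h(\delta)/\ln2+(1-2\delta)^2]$, with the following rounded values.

| Encoder | Linear | Quadratic | Cubic | Unrestricted |
|---|---|---|---|---|
| Largest $R_1/C_1+R_2/C_2$ | 1 | 1.061 | 1.106 | 1.109 |

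One might expect the polygon to be exact at all noise levels. This is false, because correlated outputs of a gate can help at low noise.

**Proposition 8.** *For every $d\ge2$ there are $0<p_1<p_2<1/2$ for which $\mathcal R_d$ is strictly larger than $\mathcal P_d$.*

*Proof.* In Lemma 1 take $L=2$ and

$$V=(z_1\cdots z_{d-1}u_1,\ z_1\cdots z_{d-1}u_2),$$

with independent uniform input bits. The two components are dependent, each has mean $\delta_0=2^{-d}$, and all four values of $V$ have positive probability. In particular, $H(V)/2=\beta h(\delta_0)$ for some $\beta<1$.

First evaluate the rate formulas at $p_1=0$ and $p_2=p<\delta_0$. Entropy is differentiable at a law with full support. The point given by Lemma 1 therefore has

$$R_1=\beta h(\delta_0),\qquad R_1+R_2=\ln2-O(p).$$

On the other hand, each point $P(q)$ with $q\in\mathcal Q_d$ satisfies

$$R_1+R_2\le\ln2-h(p)\left(1-\frac{R_1}{h(\delta_0)}\right).\tag{20}$$

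Indeed, equality holds for $\delta=0$, while all the other points have $R_1\ge h(\delta_0)$ and $R_1+R_2\le\ln2$. After rearrangement, (20) is a linear inequality with positive coefficients of $R_1$ and $R_2$. It therefore holds throughout $\mathcal P_d$.

Since $h(p)/p\to\infty$, the new point violates (20) for small $p$. Fix such a $p$. The new point is continuous in $p_1$, and so is $P(q)$, uniformly in $q$. The separation thus persists for small $p_1>0$. ∎

Our last result removes the symmetry of the channel. Call a point of the capacity region *maximal* if no other point of the region dominates it.

**Theorem 9.** *Consider any degraded memoryless broadcast channel with binary input and finite outputs. A maximal extreme point $P$ of its capacity region belongs to $\mathcal R_d^+$ if and only if $P=r(B)$ for some random variable $B$ with values in $\mathcal B_d$.*

*Proof.* Suppose that $P=r(B)$. By continuity of $r$ and closedness of $\mathcal R_d^+$, it suffices to achieve $r(B)$ when $B$ takes finitely many values $b$, each equal to the mean of $(-1)^{f_b}$ for a polynomial $f_b$ of degree at most $d$.

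For each $w_2$ and each site $i$, independently draw a copy $b$ of $B$ and a uniform affine map $\Lambda$, and set $X_i=f_b(\Lambda(w_1))$. Given the sequence of values $b$, the words of a cloud are pairwise independent and have the product law required in Bergmans' superposition scheme [3]. Its error analysis uses no further independence within a cloud, so $r(B)\in\mathcal R_d^+$.

Conversely, take a sequence of codes achieving $P$. The points $r(x_l)$ of Lemma 2 lie in the capacity region, and their average dominates $P-o(1)$. By maximality this average tends to $P$. A probability measure on a compact convex set whose mean is an extreme point is concentrated at that point. The empirical distribution of the $r(x_l)$ therefore converges to the point mass at $P$. In particular, we can choose $l=o(N)$ with $r(x_l)\to P$.

By Lemma 2, $r(m(U_l))\to P$ as well. Apply Proposition 4 with $U=U_l$ and $\eta=l/N$, obtaining a variable $B_N$. Taking $\psi(x)=\pm x$ and $\psi=-\iota_2$ in (9) gives $r_2(B_N)\ge r_2(m(U_l))$. Equation (10) gives $r_1(B_N)\ge J_1-o(1)$.

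Since $\mathcal B_d$ is compact, a subsequence of the $B_N$ converges in law to some $B$ with values in $\mathcal B_d$. Then $r(B)$ dominates $P$, and maximality gives equality. ∎

## 6. Summary and Conclusion

We have determined which points of Cover's limit can be reached by encoders of a given algebraic degree, for binary symmetric channels with $0<p_1<p_2<1/2$. The set of reachable cloud radii is the same at all these noise levels: it is the closure of the Reed–Muller weights of that order. The simple scheme (5), made of two linear codes and a repeated gate, comes arbitrarily close to all of these points. No other encoder of the same degree reaches an additional one, even if it depends arbitrarily on the weaker receiver's message.

This supports the explanation proposed in [1] and extends it beyond linear codes. Optimal clouds need biased bits, and by Proposition 4 a code gains nothing asymptotically by hiding the bias behind a sublinear amount of information. The timesharing line is the first of the Reed–Muller polygons, and every fixed degree misses all but countably many points of Cover's limit.

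We have not determined $\mathcal R_d$ at general noise levels. For $d\ge2$, Proposition 8 shows that the answer must take correlated gates into account. The two exponents in (15) also do not match. Finally, our constructions use dense random matrices and unrestricted decoding, and their performance with sparse matrices under belief propagation remains to be examined.
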